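\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\title{\LARGE \bf A single-supermartingale proof of adversarial takeover in consensus-based multi-agent reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Figura, Kosaraju, and Gupta showed that, in consensus-based multi-agent reinforcement learning (MARL), one agent that ignores its neighbors drives all reward and value estimates to its own fixed point. Their proof combines a stability theorem, the ODE method, and a consensus lemma, each taken from earlier work. We give a short, self-contained proof in which one supermartingale replaces all three. It uses only the geometric mixing of finite Markov chains and the convergence of nonnegative supermartingales. It also removes three hypotheses and yields convergence in mean square.
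\end{abstract}

\section{Introduction}
In cooperative multi-agent reinforcement learning (MARL), several agents act on a shared environment and try to maximize the average of their private rewards. In the algorithm of Zhang et al.\ \cite[Algorithm~2]{zhang2018}, each agent improves its estimates of the reward and value functions by a temporal-difference (TD) step and then averages them with those of its neighbors.

Averaging makes the network vulnerable. Figura, Kosaraju, and Gupta \cite[Theorem~1]{figura2021} proved that if one agent skips the averaging, then under any fixed policy all estimates converge almost surely to values determined by that agent's reward alone. Resilient algorithms have since been designed \cite{figura2021b,lee2026}. The proof in \cite{figura2021} is brief because its three parts are delegated. Boundedness of the iterates comes from a stability theorem in \cite{zhang2018}, modeled on that of Borkar and Meyn \cite{borkar2000}. Convergence of the adversary comes from the ODE method with Markovian noise. Agreement among the agents is another result of \cite{zhang2018}. We know of no other proof of the theorem.

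The adversary runs ordinary linear TD learning, so any complete proof contains a convergence proof for that method. The classical one \cite{tsitsiklis1997} invokes a general theorem of \cite{benveniste1990} and requires nonincreasing step sizes. The ODE approach of \cite{liu2025} also requires monotone step sizes. Pathwise arguments for linear recursions \cite{walk1989,kouritzin2015} need a separate strong law for the noise. The martingale proof in \cite{zhang2025} cuts time into blocks and treats power-law step sizes. The closest recent argument is that of Liu, Xie, and Zhang \cite{liu2026}, who obtain rates for power-law step sizes by correcting a Lyapunov function with a solution of Poisson's equation. Their correction leaves a remainder of size $|\alpha_{t+1}-\alpha_t|$, where $\alpha_t$ is the step size. This remainder need not be summable under the hypotheses of \cite{figura2021}.

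In this paper, we prove the theorem, including the convergence of TD learning, from one drift inequality. We add the adversary's squared error to the squared disagreement of the network, and then add the conditional expectation of all future noise. Up to a summable deterministic term, the result is a nonnegative supermartingale. There is no preliminary proof of boundedness, and no ODE, Poisson equation, or division of time into blocks.

The individual devices are known. The correction by future noise is Kushner's perturbed Lyapunov function \cite{kushner2003}, and the last step is the argument of Robbins and Siegmund \cite{robbins1971}. The negative definiteness of the mean TD matrix is as in \cite{tsitsiklis1997}. Mean-square contraction of the disagreement is used in \cite{bianchi2013,zhang2018}. A closed recursion for the disagreement, and Lyapunov functions that include it, appear in finite-time analyses of decentralized TD learning \cite{sun2020,wang2020}. Our contribution is to combine these devices into one short proof of the whole theorem.

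Section~II describes the model. Section~III contains the assumptions, the algorithm, and the proof. Section~IV gives two examples concerning the assumptions.

\paragraph*{Notation}
We write $\mathbf{1}\in\mathbb{R}^N$ for the all-ones vector and set $\Pi=I-\mathbf{1}\mathbf{1}^T/N$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The letter $K$ denotes a deterministic constant that does not depend on time and may increase from line to line.

\section{Background}
\subsection{Networked Markov decision process}
The agents $\mathcal{N}=\{1,\dots,N\}$ share a finite state space $\mathcal{S}$, a finite joint action space $\mathcal{A}$, transition probabilities $p(s'|s,a)$, and a discount factor $\gamma\in[0,1)$. We fix a joint policy $\pi(a|s;\theta)$. In round $t$, the state is $s_t$, the joint action is $a_t$, agent $i$ receives the reward $r^i_{t+1}$, and the agents communicate through a random matrix $C_t=[c_t(i,l)]$.

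As in \cite{figura2021}, the history $\mathcal{F}_t$ is generated by $s_\tau,a_\tau$ for $\tau\le t$ and by $r^i_{\tau+1},C_\tau$ for $\tau<t$ and $i\in\mathcal{N}$. We write $\E_t=\E[\,\cdot\,|\mathcal{F}_t]$. Given $\mathcal{F}_t$, the pair $(s_{t+1},a_{t+1})$ equals $(s',a')$ with probability $p(s'|s_t,a_t)\pi(a'|s';\theta)$, and $\E_tr^i_{t+1}=\hat r^i(s_t,a_t)$, where $\hat r^i$ is the mean reward of agent $i$. We define
\begin{align*}
P_\theta(s'|s)&=\textstyle\sum_a\pi(a|s;\theta)\,p(s'|s,a),\\
\hat R^i&=[\hat r^i(s,a),\ s\in\mathcal{S},\,a\in\mathcal{A}]^T,\\
\hat R^i_\theta&=\textstyle[\sum_a\pi(a|s;\theta)\,\hat r^i(s,a),\ s\in\mathcal{S}]^T.
\end{align*}

\subsection{Objective}
One agent, denoted by $j$ throughout, is the adversary. Its objective is the expectation of $\sum_t\gamma^tr^j_{t+1}$. The objective of the other agents is the expectation of $\sum_t\gamma^t\frac1N\sum_ir^i_{t+1}$. They therefore intend their estimates to describe the team-average reward, but the theorem shows that they end up describing $r^j$.

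\section{Consensus learning under an adversarial attack}
\subsection{Assumptions}
We use the following parts of Assumptions 1 and 3--7 of \cite{figura2021}.

\begin{assumption}\label{as:chain}
All probabilities $\pi(a|s;\theta)$ are positive, and $P_\theta$ is irreducible and aperiodic.
\end{assumption}
\begin{assumption}
The rewards satisfy $|r^i_{t+1}|\le K$ for all $i$ and $t$.
\end{assumption}
\begin{assumption}\label{as:consensus}
Each $C_t$ has nonnegative entries, $C_t\mathbf{1}=\mathbf{1}$, and $c_t(j,j)=1$. For some $\rho\in(0,1)$ and all $t$, the matrix $\E_t[C_t^T\Pi C_t]$ has spectral norm at most $\rho^2$.
\end{assumption}
\begin{assumption}
Rewards and values are approximated by $\lambda^Tf(s,a)$ and $v^T\varphi(s)$. The matrix $F$ with rows $f(s,a)^T$ and the matrix $\Phi$ with rows $\varphi(s)^T$ have linearly independent columns.
\end{assumption}
\begin{assumption}\label{as:steps}
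The step sizes $\alpha_t>0$ are deterministic, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{assumption}

Three hypotheses of \cite{figura2021} are not needed: the limit $\alpha_{t+1}/\alpha_t\to1$, the lower bound on the positive entries of $C_t$, and the conditional independence of $C_t$ and the rewards.

\begin{remark}
The spectral norm condition is printed in \cite{figura2021} with a plain expectation and no quantifier on $t$. We have written it as it is used in the disagreement estimate of \cite{zhang2018}, on which \cite{figura2021} relies: given the past, and with one constant for all $t$. The two forms agree when the $C_t$ are identically distributed and independent of the past. Example~\ref{ex:reading} shows that the theorem fails if either the conditioning or the uniformity is omitted.
\end{remark}

\subsection{MARL algorithm}
Agent $i$ stores $z^i_t=[(\lambda^i_t)^T,(v^i_t)^T]^T$, starting from an arbitrary deterministic value. With $f_t=f(s_t,a_t)$ and $\varphi_t=\varphi(s_t)$, let
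\begin{align*}
A_t=\begin{bmatrix}-f_tf_t^T&0\\0&\varphi_t(\gamma\varphi_{t+1}-\varphi_t)^T\end{bmatrix},\quad
b^i_t=r^i_{t+1}\begin{bmatrix}f_t\\ \varphi_t\end{bmatrix}.
\end{align*}
For a fixed policy, the reward, critic, and consensus updates of \cite[Algorithm~1]{figura2021} are
\begin{align}\label{eq:alg}
z^i_{t+1}=\sum_{l\in\mathcal{N}}c_t(i,l)\big[z^l_t+\alpha_t(A_tz^l_t+b^l_t)\big].
\end{align}
The quantities $A_t$, $b^i_t$, $C_t$, and $\alpha_t$ are uniformly bounded. Hence, for each fixed $t$, the iterate $z^i_t$ is a bounded $\mathcal{F}_t$-measurable random vector, and all expectations below exist.

\subsection{Convergence analysis}
We use two textbook facts.
\begin{itemize}
\item An irreducible aperiodic transition matrix $P_\theta$ on a finite set has a positive stationary distribution $d_\theta$, and $|P^n_\theta(s'|s)-d_\theta(s')|\le Kq^n$ for some $q\in(0,1)$ and all $n,s,s'$ \cite[Chapter~1 and Theorem~4.9]{levin2017}.
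\item A nonnegative supermartingale converges almost surely to a finite limit \cite[Chapter~11]{williams1991}.
\end{itemize}
Let $D^s_\theta$ and $D^{s,a}_\theta$ be the diagonal matrices with entries $d_\theta(s)$ and $d_\theta(s)\pi(a|s;\theta)$. The almost sure part of the next statement is \cite[Theorem~1]{figura2021}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:chain}--\ref{as:steps}, the equations
\begin{align}
F^TD^{s,a}_\theta(\hat R^j-F\lambda_\theta)&=0,\label{eq:lambda}\\
\Phi^TD^s_\theta(\hat R^j_\theta+\gamma P_\theta\Phi v_\theta-\Phi v_\theta)&=0\label{eq:v}
\end{align}
have a unique solution $z_\theta=[\lambda_\theta^T,v_\theta^T]^T$. For every $i\in\mathcal{N}$, the iterates \eqref{eq:alg} satisfy $z^i_t\to z_\theta$ almost surely and in mean square.
\end{theorem}

\begin{proof}
Equations \eqref{eq:lambda} and \eqref{eq:v} say that $\bar Az_\theta+\bar b=0$, where
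\begin{align*}
\bar A&=\begin{bmatrix}-F^TD^{s,a}_\theta F&0\\0&\Phi^TD^s_\theta(\gamma P_\theta-I)\Phi\end{bmatrix},\\
\bar b&=\begin{bmatrix}F^TD^{s,a}_\theta\hat R^j\\ \Phi^TD^s_\theta\hat R^j_\theta\end{bmatrix}.
\end{align*}
We build the supermartingale in three steps:
\begin{enumerate}
\item \textbf{Lemma 1}: the matrix $\bar A$ is negative definite,
\item \textbf{Lemma 2}: the total error contracts, up to noise,
\item \textbf{Lemma 3}: a small correction cancels the noise.
\end{enumerate}

\begin{lemma}\label{lem:neg}
There is $\mu>0$ such that $x^T\bar Ax\le-\mu\|x\|^2$ for all $x$. In particular, $z_\theta$ exists and is unique.
\end{lemma}
\begin{proof}
For $u\in\mathbb{R}^{|\mathcal{S}|}$, stationarity of $d_\theta$ gives
\begin{align*}
u^TD^s_\theta P_\theta u&\le\sum_{s,s'}d_\theta(s)P_\theta(s'|s)\frac{u(s)^2+u(s')^2}{2}\\
&=u^TD^s_\theta u.
\end{align*}
So for $x=[\lambda^T,v^T]^T$ we have
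\begin{align*}
-x^T\bar Ax\ge\lambda^TF^TD^{s,a}_\theta F\lambda+(1-\gamma)v^T\Phi^TD^s_\theta\Phi v.
\end{align*}
The right side is positive definite, since the diagonal weights are positive and $F$ and $\Phi$ have independent columns.
\end{proof}

Let $Z_t$ and $B_t$ be the matrices with rows $(z^i_t)^T$ and $(b^i_t)^T$. Define the adversary's error, the disagreement, and the total error by
\begin{align*}
x_t=z^j_t-z_\theta,\quad Y_t=\Pi Z_t,\quad e_t=\|x_t\|^2+\|Y_t\|^2.
\end{align*}
Since $(z^i_t-z^j_t)^T$ is a difference of two rows of $Y_t$, we have $\|z^i_t-z_\theta\|^2\le Ke_t$. It thus suffices to show that $e_t\to0$ almost surely and $\E e_t\to0$. The noise enters through the random quadratic polynomial
\begin{align*}
g_t(x)=2x^T\big[(A_t-\bar A)(x+z_\theta)+b^j_t-\bar b\big].
\end{align*}

\begin{lemma}\label{lem:step}
For all $t$ so large that $2\mu\alpha_t\le1-\rho$,
\begin{align*}
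\E_te_{t+1}\le(1-2\mu\alpha_t)e_t+\alpha_t\E_tg_t(x_t)+K\alpha_t^2(1+e_t).
\end{align*}
\end{lemma}
\begin{proof}
Row $j$ of $C_t$ is the $j$th unit vector, so
\begin{align}\label{eq:x}
x_{t+1}=x_t+\alpha_t\big[A_t(x_t+z_\theta)+b^j_t\big].
\end{align}
Squaring, and using $\bar Az_\theta+\bar b=0$ and Lemma~\ref{lem:neg}, we get
\begin{align}\label{eq:xsq}
\|x_{t+1}\|^2\le{}&(1-2\mu\alpha_t)\|x_t\|^2+\alpha_tg_t(x_t)\nonumber\\
&+K\alpha_t^2(1+e_t).
\end{align}
Next, \eqref{eq:alg} reads $Z_{t+1}=C_t[Z_t+\alpha_t(Z_tA_t^T+B_t)]$, and $C_t\mathbf{1}=\mathbf{1}$ gives $\Pi C_t=\Pi C_t\Pi$. Therefore
\begin{align*}
Y_{t+1}=\Pi C_tY_t+\alpha_t\Pi C_t(Y_tA_t^T+B_t).
\end{align*}
By Assumption~\ref{as:consensus}, $\E_t\|\Pi C_tY_t\|^2\le\rho^2\|Y_t\|^2$. The convexity bound $\|u+w\|^2\le\|u\|^2/\rho+\|w\|^2/(1-\rho)$ then gives
\begin{align}\label{eq:ysq}
\E_t\|Y_{t+1}\|^2\le\rho\|Y_t\|^2+K\alpha_t^2(1+e_t).
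\end{align}
Apply $\E_t$ to \eqref{eq:xsq} and add \eqref{eq:ysq}.
\end{proof}

We now add the expected future noise to the error. Set
\begin{align*}
W_t(x)=\sum_{k\ge t}\alpha_k\E_tg_k(x),\qquad U_t=1+e_t+W_t(x_t),
\end{align*}
where the expectations and the sum are taken coefficient by coefficient. The size of $W_t$ will be measured by $\beta_t=\sum_{n\ge0}q^n\alpha_{t+n}$. Note that $\beta_t=\alpha_t+q\beta_{t+1}$, so $\alpha_t\le\beta_t$ and $\beta_{t+1}\le\beta_t/q$. By the triangle inequality in $\ell^2$,
\begin{align*}
\textstyle\sum_t\beta_t^2\le(1-q)^{-2}\sum_t\alpha_t^2<\infty.
\end{align*}

\begin{lemma}\label{lem:drift}
There is a deterministic $t_0$ such that, for all $t\ge t_0$, we have $U_t\ge0$ and
\begin{align}
|U_t-(1+e_t)|&\le K\beta_t(1+e_t),\label{eq:close}\\
\E_tU_{t+1}&\le U_t-\mu\alpha_te_t+K\beta_t^2.\label{eq:drift}
\end{align}
\end{lemma}
\begin{proof}
The quantities $\E_kA_k$ and $\E_kb^j_k$ are fixed functions of $(s_k,a_k)$, whose means under the law $d_\theta(s)\pi(a|s;\theta)$ are $\bar A$ and $\bar b$. For $k\ge t$, the law of $(s_k,a_k)$ given $\mathcal{F}_t$ is within $Kq^{k-t}$ of that law, by the mixing bound. Hence the coefficients of $\E_tg_k=\E_t\E_kg_k$ are bounded by $Kq^{k-t}$. So the series defining $W_t$ converges, and $W_t$ is a polynomial of degree at most two with coefficients bounded by $K\beta_t$. This proves \eqref{eq:close}.

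By \eqref{eq:x}, $\|x_{t+1}-x_t\|\le K\alpha_t(1+\|x_t\|)$. On the segment from $x_t$ to $x_{t+1}$, the gradient of $W_{t+1}$ therefore has norm at most $K\beta_{t+1}(1+\|x_t\|)$, and so
\begin{align*}
W_{t+1}(x_{t+1})\le W_{t+1}(x_t)+K\alpha_t\beta_t(1+e_t).
\end{align*}
Since $x_t$ is $\mathcal{F}_t$-measurable, the tower property gives
\begin{align}\label{eq:cancel}
\E_tW_{t+1}(x_t)=W_t(x_t)-\alpha_t\E_tg_t(x_t).
\end{align}
The last term cancels the noise in Lemma~\ref{lem:step}. Thus, for large $t$,
\begin{align*}
\E_tU_{t+1}\le U_t-2\mu\alpha_te_t+K\alpha_t\beta_t(1+e_t).
\end{align*}
Fix $K$ from now on, and choose $t_0$ so that $2\mu\alpha_t\le1-\rho$ and $K\beta_t\le\min\{1,\mu\}$ for $t\ge t_0$. Then \eqref{eq:drift} follows, and \eqref{eq:close} gives $U_t\ge0$.
\end{proof}

By Lemma~\ref{lem:drift}, the process
\begin{align*}
G_t=U_t+\mu\sum_{k=t_0}^{t-1}\alpha_ke_k+K\sum_{k\ge t}\beta_k^2,\qquad t\ge t_0,
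\end{align*}
is a nonnegative supermartingale, so almost surely it has a finite limit. Its middle term is nondecreasing and at most $G_t$, and its last term tends to zero. Hence $\sum_k\alpha_ke_k<\infty$ and $U_t$ converges. By \eqref{eq:close}, $U_t/(1+e_t)\to1$, so $e_t$ converges as well. The limit is zero, because $\sum_k\alpha_ke_k<\infty$ while $\sum_k\alpha_k=\infty$.

Finally, $\E G_t$ is nonnegative and nonincreasing. The same reasoning, applied to the numbers $\E G_t$, $\E U_t$, and $\E e_t$, gives $\E e_t\to0$.
\end{proof}

The actor of agent $i$ is driven by the estimated TD error $f_t^T\lambda^i_t+(\gamma\varphi_{t+1}-\varphi_t)^Tv^i_t$. By Theorem~\ref{thm:main}, under a fixed policy this signal asymptotically agrees with the one computed from $z_\theta$, which involves no cooperative agent's reward. The subsequent statement on the slower actor updates, \cite[Theorem~2]{figura2021}, is quoted there from \cite[Theorem~4.10]{zhang2018}. It is a separate result, which we neither use nor reprove.

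\section{Examples}
Simulations of the attack can be found in \cite{figura2021}. The two examples here concern the hypotheses and are not used in the proof.

\begin{example}[Consensus matrices]\label{ex:reading}
Take $N=2$, $j=1$, a single state, features $f=\varphi=1$, and constant rewards $0$ for agent~1 and $1$ for agent~2. Then $\lambda_\theta=0$. Let each $C_t$ be either $I$ or
\begin{align*}
J=\begin{bmatrix}1&0\\1&0\end{bmatrix}.
\end{align*}
Since $\Pi J=0$, the spectral norm of $\E[C_t^T\Pi C_t]$ is $\mathbb{P}(C_t=I)$. On the event that $C_t=I$ for all $t$, the reward parameter of agent~2 obeys $\lambda_{t+1}=\lambda_t+\alpha_t(1-\lambda_t)$ and tends to $1\ne\lambda_\theta$. This event has probability at least $1/2$ in both of the following cases.
\begin{itemize}
\item One fair coin selects $I$ or $J$ for all rounds. The norm equals $1/2$ for every $t$, but the conditional bound fails.
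\item The $C_t$ are drawn independently with $\mathbb{P}(C_t=J)=2^{-t-2}$. The conditional norm is below $1$ for every $t$, but not uniformly.
\end{itemize}
In both cases all positive weights equal $1$ and $C_t$ is independent of the rewards, so the other hypotheses of \cite{figura2021} on $C_t$ do not exclude them.
\end{example}

\begin{example}[Step sizes]
Let $\alpha_t=n^{-3/4}+(-1)^nn^{-1}$ with $n=t+2$. This sequence satisfies Assumption~\ref{as:steps} and $\alpha_{t+1}/\alpha_t\to1$, so it is allowed in \cite{figura2021}. It is not eventually monotone, and $|\alpha_{t+1}-\alpha_t|\sim2/t$ is not summable. The convergence theorems of \cite{tsitsiklis1997,liu2025,zhang2025,liu2026} therefore do not apply as stated, even to the adversary alone. In our proof the step sizes stay inside the sum that defines $W_t$. The cancellation \eqref{eq:cancel} is then exact, and consecutive step sizes are never compared.
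\end{example}

\section{Conclusion and future work}
We proved the convergence theorem of \cite{figura2021} with one nonnegative supermartingale, which gives boundedness, convergence of the adversary, and consensus at the same time. The proof uses the fixed policy in an essential way, since both $z_\theta$ and the mixing estimate behind $W_t$ depend on it. It would be interesting to find a correction that also absorbs the motion of the policy, and so to analyze the actor and the critic together by equally elementary means.

\end{document}
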